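# SECOND-ORDER MEAN-SQUARE DEVIATION OF LONG-MEMORY DIFFUSION RLS WITH I.I.D. FINITE-ALPHABET OR GAUSSIAN-DOMINATED REGRESSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the steady-state mean-square deviation (MSD) of diffusion recursive least-squares. The known MSD formula rests on replacing the random matrices of the algorithm by constants. We analyze the algorithm itself, with data sharing and unequal node statistics, for forgetting factors λ close to one. The regressors are i.i.d. in time and excite every neighborhood. They either take finitely many values or have a density bounded by a multiple of a Gaussian one. We prove that the estimates are asymptotically unbiased and that the MSD converges to a limit with an expansion in powers of 1−λ. For primitive combination matrices we compute the term of order (1−λ)² that the known formula misses. This term can reverse the comparison with the centralized solution. Some condition on the regressor law is necessary: with real Gaussian regressors and random dropouts, the MSD can diverge for every λ<1.

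## 1. INTRODUCTION

The diffusion RLS algorithm of Cattivelli, Lopes and Sayed [1] lets a network estimate a common parameter while neighbors exchange only vectors. The main result of [1] states that the algorithm is asymptotically unbiased and gives its MSD. The derivation assumes equal statistics at all nodes. It also uses an ergodicity assumption, which replaces each random matrix $P_{k,i}$ by a constant. For fixed λ<1 these matrices keep fluctuating, so three questions remain:

- Stability: Does the MSD of the actual algorithm converge?
- Accuracy: How large is the error of the formula, compared with the gap it predicts between diffusion and centralized estimation?
- Scope: Do the answers depend only on the covariances of the data?

The journal version [2] allows unequal statistics but keeps the replacement, and the transient analysis in [3] uses related approximations. Rigorous results are available for a single RLS filter [4], and for distributed schemes that also transmit information matrices [5, 6]. The closest rigorous work on combining only estimates is by Liu and Li [7], for λ=1 and no data sharing. They characterize convergence for scalar parameters, and construct deterministic regressors that cause divergence for vector parameters.

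We remove both the ergodicity and the equal-statistics assumptions, for λ near one and two classes of i.i.d. regressors. These classes include digital constellations and nondegenerate Gaussian data. Theorem 1 shows that the known formula is correct up to $O((1-\lambda)^2)$. For primitive combination matrices it gives a corrected formula with error $O((1-\lambda)^3)$. The correction has the same order as the gap to the centralized solution, and can change its sign (Corollary 1). Theorem 2 shows that the other assumptions of [1] do not suffice for stability.

Three tools are borrowed. Multiplicative drift conditions were used for random matrix products in [8]. The perturbation series of Section 4.4 follows [9]. The bound on weighted pseudoinverses in Section 4.2 goes back to Dikin; see [10, 11].

## 2. THE ESTIMATION PROBLEM

Each of $N$ nodes observes
$$d_k(i)=u_{k,i}w^o+v_k(i),\qquad i\ge0,$$
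where $w^o$ is an unknown column vector of length $M$, $u_{k,i}$ is a row regressor, and $v_k(i)$ is noise of variance $\sigma_{v_k}^2>0$. We set $\beta=1$ for real data and $\beta=2$ for complex data.

Cooperation is described by nonnegative $N\times N$ matrices $A$ and $C$, supported on the closed neighborhoods, with $\mathbb 1^*A=\mathbb 1^*C=\mathbb 1^*$ and $C\mathbb 1=\mathbb 1$. Node $k$ uses the data of the nodes in $\mathcal S_k=\{l:C_{l,k}>0\}$. Define $d_{\min}=\min_k|\mathcal S_k|$, $\varepsilon=1-\lambda$, and
$$x_{l,i}=\frac{u_{l,i}^*}{\sigma_{v_l}},\quad x_i=\mathrm{col}\{x_{l,i}\},\quad X_{k,i}=\sum_lC_{l,k}x_{l,i}x_{l,i}^*,\quad R_k=\mathrm EX_{k,i}.$$

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\mathrm E_j$ for expectation given all data up to time $j$. Positive constants $K$ and $c$ may change from line to line. In Section 4 they depend on neither time nor $\varepsilon$.

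## 3. THE DIFFUSION RLS ALGORITHM

Starting from $w_{k,-1}=0$ and $P_{k,-1}^{-1}=\Pi>0$, the rank-one updates of [1] compute
$$
\begin{aligned}
P_{k,i}^{-1}&=\lambda P_{k,i-1}^{-1}+X_{k,i},\\
P_{k,i}^{-1}\psi_{k,i}&=\lambda P_{k,i-1}^{-1}w_{k,i-1}+\sum_lC_{l,k}u_{l,i}^*d_l(i)/\sigma_{v_l}^2,\\
w_{k,i}&=\sum_lA_{l,k}\psi_{l,i}.
\end{aligned}\tag{1}
$$
The choice $A=C=\mathbb 1\mathbb 1^*/N$ gives the global least-squares solution, with regularization $N\Pi$.

Introduce
$$G_{k,i}=\varepsilon P_{k,i}^{-1},\qquad H_{k,i}=R_k^{-1}G_{k,i},\qquad T_{k,i}=\lambda G_{k,i}^{-1}G_{k,i-1}=I-\varepsilon G_{k,i}^{-1}X_{k,i},$$
$$\xi_{k,i}=R_k^{-1}X_{k,i}-I,\qquad n_{k,i}=R_k^{-1}\sum_lC_{l,k}u_{l,i}^*v_l(i)/\sigma_{v_l}^2,\qquad\Omega_{k,l}=\mathrm En_{k,i}n_{l,i}^*.$$
Omitting the node index means stacking vectors, or placing matrices on a block diagonal. With $\mathcal A=A^*\otimes I_M$, the errors $\tilde w_{k,i}=w_{k,i}-w^o$ satisfy exactly
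$$\tilde w_i=\mathcal A\,(T_i\tilde w_{i-1}+\varepsilon H_i^{-1}n_i).\tag{2}$$

The ergodicity assumption sets $H_i=I$ and $T_i=\lambda I$ in (2). It predicts the steady-state value
$$\mathrm{MSD}_k^0=\varepsilon^2\sum_{j\ge0}\lambda^{2j}\sum_{l,m}(A^{j+1})_{l,k}(A^{j+1})_{m,k}\,\mathrm{Tr}\,\Omega_{l,m}.\tag{3}$$
For equal node statistics, this is equation (15) of [1].

## 4. ANALYSIS

We first bound products of the matrices $\mathcal AT_i$, and then compute the mean and the MSD. The results are collected in Theorem 1. Throughout, $\varepsilon\le1/2$.

### 4.1. Data model

**Assumption 1** *The vectors $x_i$ are i.i.d. in time, and $R_k>0$ for every $k$. The noises are zero-mean Gaussian, i.i.d. in time, independent across nodes, and independent of the regressors.*

**Assumption 2** *One of the following holds.*

*(F) The vector $x_i$ takes finitely many values.*

*(D) The vector $x_i$ has a density bounded by $Ke^{-c\|x\|^2}$.*

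Regressors at different nodes may be dependent and differently distributed. In case (F), fix any $p\ge2$. In case (D), put $p=2\beta d_{\min}\ge2$.

To treat both cases together, we use auxiliary variables $z_{m,i}$ with $\Gamma_m=\mathrm Ez_{m,i}z_{m,i}^*>0$, and their averages
$$\Psi_{m,i}=\lambda\Psi_{m,i-1}+\varepsilon z_{m,i}z_{m,i}^*.$$

In case (D), take $z_{m,i}=x_{m,i}$ and $\Psi_{m,-1}=\varepsilon\Pi$. Then $G_{k,i}=\sum_mC_{m,k}\Psi_{m,i}$.

In case (F), let $z_{m,i}$ be the indicator that $x_i$ takes its $m$th value, and let $X_k^{(m)}$ be the corresponding value of $X_{k,i}$. Take $\Psi_{m,-1}=\varepsilon c_0$, with $c_0>0$ so small that $\Pi_k=\Pi-c_0\sum_mX_k^{(m)}>0$ for all $k$. Then
$$G_{k,i}=\sum_m\Psi_{m,i}X_k^{(m)}+\lambda^{i+1}\varepsilon\Pi_k.\tag{4}$$

### 4.2. Stability

**A weight function.** Let $J_i$ be the sum of $t-1-\log t$ over the eigenvalues $t$ of all the matrices $\Gamma_m^{-1}\Psi_{m,i}$. Every such $t$ is at least $e^{-1-J_i}$, so
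$$G_{k,i}\ge e^{-1-J_i}R_k.\tag{5}$$
For $\theta>0$, put $V_i=e^{\theta J_i/\varepsilon}\ge1$ and $\rho_i=V_i/V_{i-1}$. Write $z_m=z_{m,i}$ and $\Psi_m=\Psi_{m,i-1}$, and let $M_m$ be the length of $z_m$. The rank-one determinant formula gives
$$\frac{\log\rho_i}{\theta}=\sum_m\Big[z_m^*\Gamma_m^{-1}z_m-\mathrm{Tr}\,\Gamma_m^{-1}\Psi_m-\frac{M_m\log\lambda}{\varepsilon}-\frac1\varepsilon\log\Big(1+\frac\varepsilon\lambda z_m^*\Psi_m^{-1}z_m\Big)\Big].\tag{6}$$

To bound this expression, change coordinates so that $\Gamma_m=I$. Let $B_m$ be $\Psi_m^{-1}$ with its eigenvalues capped at 3, and define
$$g=\sum_m\mathrm{Tr}(\Psi_m+B_m-2I),\qquad U=\sum_m\big[z_m^*(I-B_m)z_m-\mathrm{Tr}(I-B_m)\big].$$
An eigenvalue $t$ of $\Psi_m$ contributes $(t-1)^2/t$ to $g$ if $t\ge1/3$, and $t+1$ otherwise. Hence $g\ge\min(J_{i-1},1)$ and $\|I-B_m\|^2\le4g$. It follows that
$$\mathrm E_{i-1}U=0,\qquad |U|\le K\min(1,\sqrt g)(1+\|z\|^2).$$

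Replacing $\Psi_m^{-1}/\lambda$ by $B_m$ can only increase (6). Using $-\log\lambda\le\varepsilon+\varepsilon^2$ and $0\le t-\log(1+t)\le\min(t,t^2)$, we get
$$\log\rho_i\le\theta(-g+U+r),\qquad0\le r\le K\min\{1+\|z\|^2,\ \varepsilon(1+\|z\|^4)\}.$$
Now $e^y\le1+y+y^2e^{|y|}$, and $\|z\|^2$ has an exponential moment. Thus $\mathrm E_{i-1}e^{\theta(U+r)}\le1+K\theta\varepsilon+K\theta^2g$ for small $\theta$. Consequently there are $\theta_0,K_0>0$ such that
$$\mathrm E_{i-1}\rho_i\le\exp\{\theta[K_0\varepsilon-\tfrac12\min(J_{i-1},1)]\}\qquad(\theta\le\theta_0).\tag{7}$$

Let $\varepsilon$ be small. If $J_{i-1}\ge2(K_0+1)\varepsilon$, the right side of (7) is at most $e^{-\theta\varepsilon}$. Otherwise $V_{i-1}\le K$. Therefore $\mathrm EV_i\le e^{-\theta\varepsilon}\mathrm EV_{i-1}+K\theta\varepsilon$. Applying this with $2\theta$ in place of $\theta$ gives
$$\sup_i\mathrm EV_i^2<\infty,\qquad\limsup_i\mathrm EV_i^2\le K\qquad(\theta\le\theta_0/2).\tag{8}$$

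**Two consecutive updates.** Label three consecutive times $0,1,2$, and let $F=T_{l,2}T_{k,1}$ for arbitrary nodes $k,l$. We claim that, for small $\theta$ and $\varepsilon\le\theta/(M+1)$,
$$\mathrm E_0\,\rho_1\rho_2\|F-I\|^p\le K_\theta\,\varepsilon^{p/2},\tag{9}$$
where $K_\theta$ may depend on $\theta$ but not on the state at time 0.

*Case (F).* For a fixed matrix $B$ of full column rank, $(B^*WB)^{-1}B^*W$ is bounded over all positive diagonal $W$ [10, 11]. Indeed, by Cramer's rule and the Cauchy–Binet formula, it is a convex combination of zero-padded inverses of the nonsingular maximal square submatrices of $B$.

By (4), $G_{k,j}$ has the form $B^*WB$ with $B$ fixed. If the $m$th value occurs at time $j$, it follows that
$$\|T_{k,j}-I\|\le\frac{K\varepsilon}{\Psi_{m,j}}\le K\min(1,s_j),\qquad s_j=\log\Big(1+\frac{\varepsilon}{\lambda\Psi_{m,j-1}}\Big).$$
Also $\rho_j\le Ke^{-\theta s_j/\varepsilon}$ by (6). With $s=s_1+s_2$, the integrand in (9) is at most $Ks^pe^{-\theta s/\varepsilon}\le K_\theta\varepsilon^p$.

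*Case (D).* Put $G=G_{k,1}$, $G'=G_{l,1}$, and
$$a=\max(1,\|G'^{-1}\|),\qquad b=\max(1,\|G'^{1/2}G^{-1}G'^{1/2}\|),$$
$$\Lambda_j=1+\|x_j\|^2+\sum_m\mathrm{Tr}\,\Psi_{m,j-1},\qquad D_j=\prod_m(\det\Psi_{m,j})^{-1}.$$
Since $G\ge\varepsilon X_{k,1}$, we have $\|G^{1/2}(T_{k,1}-I)\|^2\le\varepsilon\Lambda_1$. Since $G_{l,2}\ge\lambda G'$, we similarly have $\|T_{l,2}-I\|^2\le2\varepsilon\Lambda_2a$, and also $\|T_{l,2}G^{-1/2}\|^2\le ab$. The identity $F-I=T_{l,2}(T_{k,1}-I)+(T_{l,2}-I)$ then gives
$$\|F-I\|^2\le K\varepsilon\Lambda_1\Lambda_2\,ab.\tag{10}$$

Next, $\det G'\le\Lambda_1^M/a$ and $\det G\le\Lambda_1^M/b$. Hence $\det\Psi_{m,1}$ is at most $K\Lambda_1^M/a$ for $m\in\mathcal S_l$, at most $K\Lambda_1^M/b$ for $m\in\mathcal S_k$, and at most $\Lambda_1^M$ for all $m$.

If $m$ lies in both sets, then $cG'^{-1/2}\Psi_{m,1}G'^{-1/2}$ is bounded above by both $I$ and $G'^{-1/2}GG'^{-1/2}$. Its determinant is therefore at most $1/b$, so $\det\Psi_{m,1}\le K\Lambda_1^M/(ab)$. Multiplying over $m$ yields
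$$(ab)^{d_{\min}}\le K\Lambda_1^{MN}D_1.$$
Since $D_1\le KD_0$, (10) implies, for a fixed exponent $\nu$,
$$\|F-I\|^p\le K\varepsilon^{p/2}\,(\Lambda_1^\nu D_0^{\beta/2})(\Lambda_2^\nu D_1^{\beta/2}).\tag{11}$$

For small $\theta$, the density bound and the trace term in (6) absorb both $\Lambda_j^\nu$ and the first term of (6). By Bernoulli's inequality,
$$\mathrm E_{j-1}\rho_j\Lambda_j^\nu\le K_\theta\prod_m\int\Big(1+\frac{\theta\,x^*\Psi_{m,j-1}^{-1}x}{M+1}\Big)^{-M-1}dx\le K_\theta D_{j-1}^{-\beta/2}.$$
The last step substitutes $x=\Psi_{m,j-1}^{1/2}y$. Applying this bound to (11), first for $j=2$ and then for $j=1$, proves (9).

**Contraction.** We now choose $\theta$ so that, for small $\varepsilon$ and every unit vector $w$,
$$\mathrm E_0\,\rho_1\rho_2\|Fw\|^p\le e^{-p\varepsilon}.\tag{12}$$

First suppose $J_0<\eta\le1$, and put $\Lambda=1+\sum_m(\|z_{m,1}\|^2+\|z_{m,2}\|^2)$. At times $j=1,2$, the inverses of all $G_{k,j}$ and $\Psi_{m,j}$ are bounded, and $\|G_{k,j}-R_k\|\le K(\sqrt\eta+\varepsilon)\Lambda$. Thus
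$$\|F-I+\varepsilon(R_k^{-1}X_{k,1}+R_l^{-1}X_{l,2})\|\le K\varepsilon(\sqrt\eta+\varepsilon)\Lambda^2.$$
Taylor's formula for $\varphi=\|Fw\|^p$ gives
$$|\varphi-1|\le K\varepsilon\Lambda^{2p},\qquad\mathrm E_0\varphi\le1-2p\varepsilon+K\varepsilon(\sqrt\eta+\varepsilon).$$
For $\rho=\rho_1\rho_2$, (6) gives $|\log\rho|\le K\theta\Lambda$, and (7) gives $\mathrm E_0\rho\le1+K\theta\varepsilon$. Writing $\rho\varphi=\rho+(\varphi-1)+(\rho-1)(\varphi-1)$, we obtain for small $\theta$
$$\mathrm E_0\rho\varphi\le1-2p\varepsilon+K\varepsilon(\theta+\sqrt\eta+\varepsilon).$$
Here $K$ does not depend on $\theta$ or $\eta$. Fix $\theta\le\theta_0/2$ and $\eta$ small enough that (9) holds and $K(\theta+\sqrt\eta)\le p/2$. Then (12) follows for small $\varepsilon$.

Now suppose $J_0\ge\eta$. Minkowski's inequality, (7) and (9) give
$$(\mathrm E_0\rho\varphi)^{1/p}\le e^{\theta(2K_0\varepsilon-\eta/2)/p}+K\sqrt\varepsilon.$$
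The right side tends to a number below one as $\varepsilon\to0$, so (12) holds in this case too.

Finally, let $\mathcal B_{i,j}=\mathcal AT_i\cdots\mathcal AT_{j+1}$. Each block of $\mathcal B_{i,j}y$ is a convex combination, with deterministic weights, of vectors $T_{k_i,i}\cdots T_{k_{j+1},j+1}y_{k_{j+1}}$. Iterate (12) along each such product. If one factor remains at the end, use $\mathrm E_{i-1}\|T_{k,i}\|^p\le Ke^{pJ_{i-1}}\le KV_{i-1}$, which follows from (5). Jensen's inequality then gives the following result.

**Lemma 1** *Under Assumptions 1 and 2, for small $\varepsilon$ and any $y$ determined by the data up to time $j\le i$,*
$$\mathrm E_j\|\mathcal B_{i,j}y\|^p\le Ke^{-p\varepsilon(i-j)/2}\,V_j\|y\|^p.$$

### 4.3. Mean performance

Iterating (2) gives
$$\tilde w_i=\mathcal B_{i,-1}\tilde w_{-1}+\varepsilon\sum_{j=0}^i\mathcal B_{i,j}\mathcal AH_j^{-1}n_j.\tag{13}$$
All moments are finite at finite times, because $G_{k,i}\ge\lambda^{i+1}\varepsilon\Pi$. Given the regressors, the sum has mean zero. By Lemma 1, $\mathrm E\tilde w_i\to0$ geometrically.

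### 4.4. Mean-square performance

**Existence of the limit.** The terms of (13) are orthogonal. With $j=i-n$, the noise at time $j$ contributes $\mathrm E\phi_n(G_{j-1})$ to $\mathrm E\|\tilde w_{k,i}\|^2$. Here $\phi_n$ does not depend on $i$, and is continuous on positive definite arguments by dominated convergence. Lemma 1, (5), (7) and the Cauchy–Schwarz inequality give
$$\phi_n(G_{j-1})\le Ke^{-\varepsilon n}e^{2J_{j-1}}V_{j-1}\le Ke^{-\varepsilon n}V_{j-1}^{3/2}.$$
The matrices $G_j$ converge in law to $\varepsilon\sum_{s\ge0}\lambda^sX_s$, which is almost surely positive definite by (5) and (8). The last bound and (8) provide uniform integrability for each $n$, and a summable bound over $n$. Hence
$$\mathrm{MSD}_k=\lim_{i\to\infty}\mathrm E\|\tilde w_{k,i}\|^2$$
exists and is finite.

**An approximation with higher moments.** For the rest of Section 4, $y_i=O(\varepsilon^a)$ means that for each $q$ there are $K_q,\varepsilon_q>0$ with $\limsup_i\|y_i\|_q\le K_q\varepsilon^a$ for $\varepsilon\le\varepsilon_q$. Orders add under products, by Hölder's inequality.

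Suppose $y_i=\lambda\mathcal Ay_{i-1}+f_i$ with $f_i=O(\varepsilon^a)$. The powers of $\mathcal A$ are bounded, so $y_i=O(\varepsilon^{a-1})$. If $f_i$ is a martingale difference, then $y_i=O(\varepsilon^{a-1/2})$. This follows from Burkholder's inequality, $\|\sum f_j\|_q^2\le K_q\sum\|f_j\|_q^2$ for $q\ge2$. Both statements also hold with $I$ in place of $\mathcal A$.

Put $Y_i=H_i-I$ and $T_i=\lambda I+\varepsilon Z_i$. By (5) and (8), $H_i^{-1}=O(1)$. Direct substitution gives
$$Y_i=\lambda Y_{i-1}+\varepsilon\xi_i=O(\varepsilon^{1/2}),\qquad Z_i=\lambda H_i^{-1}(Y_{i-1}-\xi_i)=-\xi_i+O(\varepsilon^{1/2}).\tag{14}$$
With zero initial values, define
$$y_i^{(0)}=\mathcal A(\lambda y_{i-1}^{(0)}+\varepsilon H_i^{-1}n_i),\qquad y_i^{(s)}=\mathcal A(\lambda y_{i-1}^{(s)}+\varepsilon Z_iy_{i-1}^{(s-1)}).$$
Both $H_i^{-1}n_i$ and $\xi_iy_{i-1}^{(s-1)}$ are martingale differences. By (14) and induction, $y_i^{(s)}=O(\varepsilon^{(s+1)/2})$.

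For any integer $L\ge2$, the sum $\hat w_i=\sum_{s<2L}y_i^{(s)}$ is therefore $O(\varepsilon^{1/2})$ and satisfies
$$\hat w_i=\mathcal A(T_i\hat w_{i-1}+\varepsilon H_i^{-1}n_i)+O(\varepsilon^{L+1}).\tag{15}$$
Subtract (15) from (2), and apply Lemma 1, (8) and the Cauchy–Schwarz inequality to each residual. This gives
$$\limsup_i\|\tilde w_i-\hat w_i\|_p\le K\varepsilon^L.\tag{16}$$
So $\mathrm{MSD}_k$ may be computed from $\hat w_i$, with error $O(\varepsilon^{L+1/2})$.

**Expansion to all orders.** In real coordinates, let $\mu_{r,i}=\mathrm E[Y_i^{\otimes r}\otimes\hat w_i\otimes\hat w_i]$. We claim that for all $r\ge0$ and $0\le n\le L$,
$$\mu_{r,i}=(\text{a rational function of }\varepsilon)+O(\varepsilon^{(r+2+n)/2}).\tag{17}$$
This is clear for $n=0$. To pass from $n$ to $n+1$, use induction on $r$.

Insert (14) and (15) into $\mu_{r,i}$, and use $H_i^{-1}=\sum_{s<m}(-Y_i)^s+O(\varepsilon^{m/2})$ with $m$ large. Terms linear in $n_i$ vanish. Terms quadratic in $n_i$ involve only moments of $Y_{i-1}$, which converge to rational functions of $\varepsilon$ by (14).

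In the other terms, give $\varepsilon$ weight 2 and $Y_{i-1}$ weight 1, and treat $\lambda$ as a coefficient. They are of three kinds:

- The term of weight $r$ is $\lambda^{r+2}(I\otimes\mathcal A\otimes\mathcal A)\mu_{r,i-1}$.
- Terms of weight $r+1$ or $r+2$ either contain a single factor $\xi_i$ and vanish, or equal $\varepsilon^2$ times a linear function of $\mu_{r-2,i-1}$.
- The remaining terms equal $\varepsilon^a$ times a linear function of $\mu_{s,i-1}$, with $2a+s\ge r+3$.

By the induction hypotheses, everything except the term of weight $r$ is rational up to $O(\varepsilon^{(r+5+n)/2})$. Solving the linear recursion loses one power of $\varepsilon$, which proves (17).

Now take $r=0$ and $n=L$. The rational function in (17) is then $O(\varepsilon)$, so it has a Taylor series at zero. As $L$ is arbitrary, $\mathrm{MSD}_k$ has an asymptotic expansion in positive integer powers of $\varepsilon$.

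**The first two orders.** Abbreviate $Y_k=Y_{k,i-1}$, $\xi_k=\xi_{k,i}$, $n_k=n_{k,i}$, and $\Sigma_{k,l}=\hat w_{k,i-1}\hat w_{l,i-1}^*=O(\varepsilon)$. From (14),
$$
\begin{aligned}
H_{k,i}^{-1}&=I-Y_k-\varepsilon\xi_k+Y_k^2+O(\varepsilon^{3/2}),\\
\mathrm E_{i-1}Z_{k,i}&=Y_k-Y_k^2+\varepsilon\mathrm E\xi_k^2+O(\varepsilon^{3/2}).
\end{aligned}\tag{18}
$$
For any $U_i=O(1)$ determined by the regressors up to time $i$, (15) gives
$$\mathrm EU_i\hat w_{k',i}\hat w_{l',i}^*=\sum_{k,l}A_{k,k'}A_{l,l'}\,\mathrm EU_i\big[T_{k,i}\Sigma_{k,l}T_{l,i}^*+\varepsilon^2H_{k,i}^{-1}n_kn_l^*H_{l,i}^{-*}\big]+O(\varepsilon^{7/2}).$$
For three choices of $U_i$, we write the expectation on the right as
$$\lambda^s\mathrm EU_{i-1}\Sigma_{k,l}+F_{k,l}+O(\varepsilon^{7/2}),$$
using (14), (18) and $\mathrm EY_k\to0$.

For $U_i=I$, we have $s=2$ and
$$
\begin{aligned}
F_{k,l}={}&\varepsilon^2\Omega_{k,l}+\varepsilon\mathrm E\big[(Y_k-Y_k^2+\varepsilon\xi_k^2)\Sigma_{k,l}+\Sigma_{k,l}(Y_l-Y_l^2+\varepsilon\xi_l^2)^*\big]\\
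&+\varepsilon^2\mathrm E\big[\xi_k\Sigma_{k,l}\xi_l^*+Y_k^2\Omega_{k,l}+Y_k\Omega_{k,l}Y_l^*+\Omega_{k,l}Y_l^{*2}\big]\\
&-\varepsilon^3\mathrm E\big[\xi_kn_kn_l^*+n_kn_l^*\xi_l^*\big].
\end{aligned}\tag{19}
$$

For $U_i=Y_{m,i}$, we have $s=3$ and
$$
\begin{aligned}
F_{k,l}={}&\varepsilon\mathrm EY_m(Y_k\Sigma_{k,l}+\Sigma_{k,l}Y_l^*)-\varepsilon^2\mathrm E\xi_m(\xi_k\Sigma_{k,l}+\Sigma_{k,l}\xi_l^*)\\
&-\varepsilon^2\mathrm EY_m(Y_k\Omega_{k,l}+\Omega_{k,l}Y_l^*)+\varepsilon^3\mathrm E\xi_mn_kn_l^*.
\end{aligned}\tag{20}
$$

The forcing (20) is $O(\varepsilon^3)$, so $\mathrm EY_m\Sigma_{k,l}=O(\varepsilon^2)$. Thus (19) equals $\varepsilon^2\Omega_{k,l}+O(\varepsilon^3)$. Summing the recursion and taking traces proves
$$\mathrm{MSD}_k=\mathrm{MSD}_k^0+O(\varepsilon^2).\tag{21}$$

Now let $A$ be primitive, so that $A^j\to\pi\mathbb 1^*$ geometrically for a probability vector $\pi$. Let $\langle\cdot\rangle$ denote the average over the indicated node indices, drawn independently from $\pi$. A constant forcing $F_{k,l}$ then contributes $\langle F_{k,l}\rangle_{k,l}/(s\varepsilon)+O(\|F\|)$ to the steady-state solution. Put
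$$\Omega=\langle\Omega_{k,l}\rangle_{k,l},\qquad W_{k,l}=\Omega_{k,l}+\tfrac12\Omega.$$
In particular, $\mathrm E\Sigma_{k,l}=\varepsilon\Omega/2+O(\varepsilon^2)$.

The third choice is $U_i=h(Y_i)-\varepsilon^2\mathrm Eh(\xi)/(1-\lambda^2)$, where $h$ is any quadratic form in the real coordinates. Here $U_i=O(\varepsilon)$ and $\mathrm EU_i\to0$. Moreover, $U_i-\lambda^2U_{i-1}$ is a martingale difference of order $\varepsilon^{3/2}$. Since $\mathrm E_{i-1}Z_i=O(\varepsilon^{1/2})$, we obtain $s=4$ and $F_{k,l}=0$. Hence
$$\mathrm Eh(Y)=\frac\varepsilon2\mathrm Eh(\xi)+O(\varepsilon^2),\qquad\mathrm E\,h(Y)\Sigma_{k,l}=\frac{\varepsilon^2}4\mathrm Eh(\xi)\,\Omega+O(\varepsilon^{5/2}).\tag{22}$$

Substituting (22) into (20) gives, for all $k',l'$,
$$\mathrm EY_m\Sigma_{k',l'}=\frac{\varepsilon^2}3\mathrm E\big\langle\xi_mn_kn_l^*-\tfrac12\xi_m(\xi_kW_{k,l}+W_{k,l}\xi_l^*)\big\rangle_{k,l}+O(\varepsilon^{5/2}).\tag{23}$$
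Next substitute (22) and (23) into (19). The term $\varepsilon^2\Omega_{k,l}$ produces (3). Averaging the other terms, dividing by $2\varepsilon$ and taking the trace produces $\gamma\varepsilon^2+O(\varepsilon^{5/2})$, where
$$
\boxed{\begin{aligned}
\gamma=\mathrm{Re}\,\mathrm{Tr}\,\mathrm E\big\langle&(\tfrac13\xi_m-\xi_k)n_kn_l^*+\tfrac12\xi_k^2W_{k,l}\\
&-\tfrac16\xi_m(\xi_kW_{k,l}+W_{k,l}\xi_l^*)+\tfrac14\xi_k(\Omega_{k,l}+\Omega)\xi_l^*\big\rangle_{k,l,m}
\end{aligned}}\tag{24}
$$
Both $\mathrm{MSD}_k$ and the rational function $\mathrm{MSD}_k^0$ expand in integer powers of $\varepsilon$. The remainder is therefore $O(\varepsilon^3)$. This completes the proof of the main result.

**Theorem 1** *Under Assumptions 1 and 2, there is $\lambda_0<1$ such that algorithm (1) has the following properties for $\lambda_0<\lambda<1$.*

*(a) It is asymptotically unbiased, the limit $\mathrm{MSD}_k$ exists, and $\limsup_i\|\tilde w_i\|_p\le K\sqrt{1-\lambda}$. Here $p=2\beta d_{\min}$ in case (D). In case (F), $p\ge2$ is arbitrary, and $\lambda_0$ and $K$ depend on it.*

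*(b) As $\lambda\to1$, $\mathrm{MSD}_k$ has an asymptotic expansion to every order in integer powers of $1-\lambda$, and differs from (3) by $O((1-\lambda)^2)$.*

*(c) If $A$ is primitive, then*
$$\boxed{\mathrm{MSD}_k=\mathrm{MSD}_k^0+\gamma\,(1-\lambda)^2+O((1-\lambda)^3)}$$
*where $\gamma$ is given by (24) and is the same at every node.*

## 5. EXAMPLES

### 5.1. Comparison with the global solution

Suppose the regressors are also i.i.d. across nodes, the noise variances are equal, and $A$ is primitive and doubly stochastic. Then $\pi=\mathbb 1/N$, and all $R_k$ equal one matrix $R$. For a single scaled regressor $x$, define
$$\zeta=R^{-1}xx^*-I,\qquad\chi=\mathrm{Tr}\,\mathrm E\zeta^2R^{-1}=\mathrm E[(x^*R^{-1}x)(x^*R^{-2}x)]-\mathrm{Tr}R^{-1}.$$
For zero-mean real Gaussian regressors, $\chi=(M+1)\mathrm{Tr}R^{-1}$.

Let $Q=C^*C$. Then $\Omega_{k,l}=Q_{k,l}R^{-1}$ and $\Omega=R^{-1}/N$. Since $R^{-1}\zeta^*=\zeta R^{-1}$,
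$$\mathrm{Tr}\,\mathrm E\xi_m\xi_kR^{-1}=\mathrm{Tr}\,\mathrm E\xi_mR^{-1}\xi_k^*=\chi Q_{m,k},\qquad\mathrm{Tr}\,\mathrm E\xi_mn_kn_l^*=\chi\sum_jC_{j,k}C_{j,l}C_{j,m}.$$
In units of $\chi/N^2$, the four terms of (24) are $\frac13-\mathrm{Tr}Q$, $\frac34\mathrm{Tr}Q$, $-\frac12$ and $\frac14(1+\mathrm{Tr}Q^2)$. For the global solution, $Q^2=Q$. Applying Theorem 1 to both algorithms gives the following.

**Corollary 1** *Under Assumptions 1 and 2 and the conditions of this subsection,*
$$\gamma=\frac{\chi}{N^2}\Big[\frac1{12}-\frac14\mathrm{Tr}(Q-Q^2)\Big],$$
$$\mathrm{MSD}_k-\mathrm{MSD}^{\rm global}=\varepsilon^2\Big[\Delta_k\mathrm{Tr}R^{-1}-\frac{\chi}{4N^2}\mathrm{Tr}(Q-Q^2)\Big]+O(\varepsilon^3),$$
*where $\Delta_k=\sum_{j\ge1}(\|CA^je_k\|^2-1/N)\ge0$ and $e_k$ is the $k$th unit vector.*

The formula of [1] retains only the nonnegative term $\Delta_k\mathrm{Tr}R^{-1}$, and the omitted term can outweigh it. Take three nodes on a line, with zero-mean real Gaussian regressors and Metropolis weights
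$$A=C=\frac13\begin{bmatrix}2&1&0\\1&1&1\\0&1&2\end{bmatrix}.$$
Then $\Delta_2=0$, $\Delta_1=\Delta_3=8/45$, and $\mathrm{Tr}(Q-Q^2)/(4N^2)=5/729$. For λ near one, the middle node has a strictly smaller MSD than the global solution with the same λ. If $M\ge25$, all three nodes do. This is consistent with least-squares theory, since exponential weights do not minimize the variance when $w^o$ is constant.

### 5.2. Gaussian regressors with dropouts

We now show that Assumption 2 cannot simply be deleted. Let $M\ge2$ and $\sigma_{v_k}=1$. Independently over nodes and time, let each regressor be zero with probability $\tau\in(0,1)$, and standard real Gaussian otherwise. These data satisfy Assumptions 1 and 3 of [1].

Fix any $\lambda\in(0,1)$; constants may now depend on it. Suppose nodes $a,b$ satisfy $A_{a,b}A_{b,a}>0$ and $\mathcal S_a\ne\mathcal S_b$. Exchanging them if needed, choose $t\in\mathcal S_b\setminus\mathcal S_a$ and $s\in\mathcal S_a$. Put
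$$\mathcal K=\{k:s\in\mathcal S_k,\ t\notin\mathcal S_k\}\ni a,\qquad\mathcal L=\{k:t\in\mathcal S_k\}\ni b,$$
and let $E_{\mathcal K},E_{\mathcal L}$ be their diagonal indicator matrices. As in [7], we construct regressors that amplify the error. Here the amplification must also outweigh their small probability.

**The event.** Let $f_1,\dots,f_M$ be the standard basis. Fix a large final time $i$, and group the integers into pairs $(j-1,j)$ with $i-j$ even. Over successive pairs, let the sign $\sigma$ alternate and let $h$ cycle through $0,f_3,\dots,f_M$. Define periodic sequences by
$$y_{j-1}^\circ=z_j^\circ=h,\qquad y_j^\circ=z_{j-1}^\circ=f_1+\sigma f_2.$$
For small $0<\delta\le\eta$, put $D=\eta\,\mathrm{diag}\{\delta,1,\dots,1\}$. Let $\mathcal E$ be the event that, at all times $0\le j\le i$:

- all regressors other than those of $s$ and $t$ vanish;
- $D^{-1}x_{s,j}$ is within $\eta$ of $y_j^\circ$, and $x_{t,j}$ is within $\eta$ of $z_j^\circ$;
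- each of these two vectors is exactly zero when its reference vector is zero.

A fraction $\alpha=1/(2M-2)$ of the $y_j^\circ$ are zero, and only the others cost a factor $\delta$ in probability. For fixed $\eta$, therefore,
$$\Pr(\mathcal E)\ge c^{\,i}\delta^{(1-\alpha)i+K}.\tag{25}$$

**The dynamics on $\mathcal E$.** Below, $O(\cdot)$ is a deterministic bound, uniform in $\eta$, $\delta$ and time. Let $j_0$ be the first time with $\lambda^{j_0}\le\eta^3\delta^2$ and $i-j_0$ even.

The exponentially weighted covariances of the two reference sequences are periodic and positive definite, with eigenvectors $f_1\pm f_2,f_3,\dots,f_M$. When the input is $f_1+\sigma f_2$, the corresponding update matrix is
$$I-\kappa(f_1+\sigma f_2)(f_1+\sigma f_2)^*,\qquad\kappa=(1-\lambda^4)/2.$$
When the input is $h$, it is $I$ minus a multiple of $hh^*$.

For $j\ge j_0$ the initial condition contributes only $O(\eta)$, even after scaling by $D^{-1}$. Hence $DT_{k,j}D^{-1}$ is within $O(\eta)$ of the update matrix of $y^\circ$ for $k\in\mathcal K$. Likewise, $T_{k,j}$ is within $O(\eta)$ of that of $z^\circ$ for $k\in\mathcal L$. At all other nodes, $T_{k,j}=I$.

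Let $\mathcal P=I_N\otimes f_1f_1^*$. Separating the off-diagonal first-row entries at the nodes of $\mathcal K$, write
$$T_j=\delta^{-1}\mathcal N_j+\mathcal R_j,\qquad\mathcal N_j=\mathcal P\mathcal N_j(I-\mathcal P),\qquad\mathcal R_j=O(1).$$
For each pair after $j_0$, we have $\mathcal N_{j-1}=O(\eta)$ and $\mathcal N_j=-\sigma\kappa E_{\mathcal K}\otimes f_1f_2^*+O(\eta)$. The $(2,1)$ entry of block $k$ of $\mathcal R_{j-1}$ is $-\sigma\kappa+O(\eta)$ for $k\in\mathcal L$, and $O(\eta)$ otherwise.

Since $\mathcal A$ commutes with $\mathcal P$, we have exactly $\mathcal N_j\mathcal A\mathcal N_{j-1}=0$. Thus $B_j=\delta\mathcal AT_j\mathcal AT_{j-1}$ satisfies
$$\mathcal PB_j\mathcal P=W\otimes f_1f_1^*+O(\eta),\quad\mathcal PB_j(I-\mathcal P)=O(1),\quad(I-\mathcal P)B_j=O(\eta),\tag{26}$$
where $W=\kappa^2A^*E_{\mathcal K}A^*E_{\mathcal L}$. Similarly, the coefficient of $v_s(j_0)$ in $\tilde w_{j_0}$ is
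$$(\eta\delta)^{-1}[g\otimes f_1+O(\eta)],\qquad g=\kappa A^*E_{\mathcal K}\mathbb 1.\tag{27}$$

**Growth.** The entries of $W$ and $g$ are nonnegative, with $W_{b,b}>0$ and $g_b>0$. Hence $W^ng\ne0$ for all $n$. Split $\mathbb R^N=\mathcal U\oplus\mathcal V$ into invariant subspaces on which $W$ is invertible and nilpotent, respectively. Then $g$ has a nonzero component in $\mathcal U$.

Identify $\mathbb R^{NM}$ with $\mathcal U\oplus\mathcal V\oplus\ker\mathcal P$, and use the maximum of three norms chosen as follows:

1. On $\mathcal U$, take any norm, and $c_1>0$ with $|Wu|\ge5c_1|u|$.
2. On $\mathcal V$, take a norm with $|Wv|\le c_1|v|$, scaled so that the $\mathcal U$-component of $g$ is strictly the larger.
3. On $\ker\mathcal P$, take a multiple of the Euclidean norm so large that $\mathcal PB_j(I-\mathcal P)$ has norm at most $c_1$.

Consider the cone of vectors whose $\mathcal U$-component attains the maximum. Fix $\eta$ so small that (27) lies in this cone and the $O(\eta)$ terms of (26) have total norm at most $c_1$. For $y$ in the cone, the $\mathcal U$-component of $B_jy$ has norm at least $3c_1|y|$, and the other components have norm at most $3c_1|y|$. So the cone is invariant, and each pair of updates multiplies the norm by at least $3c_1/\delta$.

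Given the regressors, the mean-square error is at least the squared norm of the coefficient of $v_s(j_0)$. There are $(i-j_0)/2$ pairs, so (25) yields
$$\mathrm E\|\tilde w_i\|^2\ge c^{\,i}\delta^{-\alpha i+j_0+K}.$$
Take $\delta=e^{-\omega i}$. Then $j_0\le K(1+\omega i)$, which is at most $\alpha i/2+K$ for a small fixed $\omega>0$. The lower bound becomes $\exp(\alpha\omega i^2/2-Ki)$, and we have proved the following.

**Theorem 2** *Consider the real Gaussian data with dropouts described above, with $M\ge2$ and any $\tau\in(0,1)$. Suppose two nodes satisfy $A_{a,b}A_{b,a}>0$ and $\mathcal S_a\ne\mathcal S_b$. Then for every $\lambda\in(0,1)$ there is $c>0$ such that*
$$\sum_k\mathrm E\|\tilde w_{k,i}\|^2\ge e^{ci^2}\quad\text{for all large }i.$$

Such a pair exists in every connected undirected network that is not complete, provided $A$ is positive on its links. The proof uses rare events, and makes no claim that typical sample paths diverge.

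## 6. CONCLUSIONS

For i.i.d. regressors satisfying Assumptions 1 and 2, and λ near one, diffusion RLS is asymptotically unbiased and its MSD converges, with no ergodicity assumption. The classical formula gives the leading term. For primitive $A$ it misses a second-order term that is common to all nodes and depends on fourth moments of the data. Covariances alone do not decide stability, as the dropout example shows. We have not made the threshold $\lambda_0$ explicit, and temporally dependent regressors are not covered.
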